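# Sharp Limits on the Robust Learning of Conditional $f$-Risk Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional $f$-risk treatment effects compare a coherent risk of the treated and untreated outcomes at each covariate value. Kallus and Oprescu (2023) learn them by regressing a pseudo-outcome whose bias is quadratic in the nuisance errors. Their guarantee, however, needs derivative and determinant bounds that restrict the unknown outcome distribution. We determine exactly when this restriction can be dropped. Given a black-box estimate of the conditional distribution function with $L_2$ error $\epsilon$, we show that no method beats the plug-in for the super-quantile, the $\chi^2$ risk or the entropic value-at-risk. We then give a necessary and sufficient condition on an arbitrary convex $f$ for the error $\epsilon^2$ to be attainable. It requires a barrier that is neither too weak nor too strong. When $f$ behaves like a power at the ends of a bounded domain, we find the minimax exponent in closed form, and it takes every value in $(1,2]$. For the risks that meet our condition, root-$n$ inference needs only a second moment of the outcome.

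## 1 INTRODUCTION

Risk measures describe effects of a treatment that averages miss, and their conditional versions describe who experiences those effects. Kallus and Oprescu (2023), henceforth KO, gave a general method for learning such conditional distributional treatment effects (CDTEs). Its main attraction is that nuisance errors of size $\epsilon$ cause a bias of size $\epsilon^2$.

This guarantee rests on their Assumption 1, which bounds two derivatives of a conditional moment and bounds its Jacobian determinant away from zero. For the mean, these bounds are automatic. For the risk measures they treat, the bounds depend on the outcome distribution, and they can fail when outcomes are discrete, zero-inflated or nearly deterministic. We ask whether a better analysis, a better estimator or a better choice of risk can remove them.

We answer this question for all risks generated by $f$-divergences. The table shows the smallest worst-case error that any estimator of the average CDTE can achieve in a randomized experiment with unlimited data.

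| Risk | Minimax error |
|---|---|
| Total variation, Hellinger, reverse KL | $1$ |
| Entropic value-at-risk (EVaR) | $1/\log(1/\epsilon)$ |
| Cressie–Read of order $k>1$ | $\epsilon^{1-1/k}$ |
| Super-quantile | $\epsilon$ |
| Power cap of order $r\in(0,1)$ (Section 3.3) | $\epsilon^{2/(1+r)}$ |
| Power cap of order $r\in(-1,0)$ | $\epsilon^{2}$ |
| Power cap of order $r<-1$ | $\epsilon^{1+1/\lvert r\rvert}$ |

The plug-in attains the first four rows (Theorem 1). Our main results are a characterization of all $f$ that permit the error $\epsilon^2$ (Theorem 2) and the exact exponent for power caps (Theorem 3). In both cases the KO pseudo-outcome is optimal. Theorem 4 gives inference with no density, boundedness or determinant condition on the outcome.

## 2 PROBLEM SETUP

We observe $n$ independent copies of $Z=(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R$. The propensity score is $e^*(X)=P(A=1\mid X)$, and $F_{a,x}$ is the law of $Y$ given $A=a$ and $X=x$. Under unconfoundedness and overlap, $F_{a,x}$ is the conditional law of the potential outcome $Y(a)$.

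A *pilot* is an estimate $\hat F_{a,x}$ fitted on independent data, such as a forest-weighted empirical distribution. We identify laws with their distribution functions and measure error by the Cramér distance,
$$d(F,G)^2=\int (F(y)-G(y))^2\,dy,\qquad d_a(x)=d(F_{a,x},\hat F_{a,x}).$$
Thus $d_a(x)^2$ is the pilot's excess continuous ranked probability score (Gneiting and Raftery, 2007). Pic et al. (2022) give rates for it.

**Notation.** We write $\|\cdot\|$ for the $L_2$ norm, taken under $P$ for functions of $Z$ and under Lebesgue measure for functions on $\mathbb R$. The Wasserstein distance $W_1(F,G)=\int|F-G|$ satisfies $d^2\le W_1$, and $W_1\le d$ for laws on $[0,1]$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the risk.

## 3 CONDITIONAL $f$-RISK TREATMENT EFFECTS

Let $f:\mathbb R\to(-\infty,\infty]$ be convex, lower semicontinuous, infinite on $(-\infty,0)$ and finite near $1$, with $f(1)=0$. Subtracting a multiple of $w-1$ does not change the divergence, so we take $f\ge0$. Let $w_-<1<w_+$ be the endpoints of its domain. We call $f$ *capped* if $w_+<\infty$.

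**Definition 1 ($f$-Risk and CDTE).** For a fixed level $\delta>0$,
$$R(F)=\sup\{\mathbb E_F[WY]:\ \mathbb E W=1,\ \mathbb E f(W)\le\delta\},\qquad \mathrm{CDTE}(x)=R(F_{1,x})-R(F_{0,x}).$$

By Jensen's inequality, it does not matter whether $W$ must be a function of $Y$. We write $g(p)=R(\mathrm{Bern}(p))$.

For capped $f$ and $F$ with finite mean, convex duality (see Shapiro, 2017) gives
$$R(F)=\min_{\theta=(\lambda,\beta)\in\mathbb R\times[0,\infty)}\mathbb E_F\,m_\theta(Y),\qquad m_\theta(y)=\lambda+\beta\delta+\beta f^*\Big(\frac{y-\lambda}{\beta}\Big).\tag{1}$$
Here $f^*$ is the convex conjugate, and at $\beta=0$ the last term means $\max\{w_-(y-\lambda),w_+(y-\lambda)\}$. Every $m_\theta$ is $w_+$-Lipschitz, so $R$ is concave and $W_1$-Lipschitz. We also put
$$p_0=\frac{1-w_-}{w_+-w_-},\qquad \bar\delta=(1-p_0)f(w_-)+p_0f(w_+)\in[0,\infty].$$
This is the divergence of a weight that takes only the two extreme values.

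### 3.1 Example 1: Super-Quantiles and Hard Caps

If $f=0$ on $[0,1/(1-\tau)]$ and $f=\infty$ elsewhere, then $R$ is the super-quantile $\mu_\tau$. More generally, $f$ has a *hard cap* if it is capped and Lipschitz on $[1,w_+]$. This includes the KL and $\chi^2$ divergences with truncated weights.

### 3.2 Example 2: Uncapped Divergences

The standard divergences are uncapped. As $w\to\infty$, the Cressie–Read divergence of order $k>1$ has $f(w)\sim cw^k$, with $k=2$ for $\chi^2$. The KL divergence, which generates EVaR, has $f(w)\sim w\log w$. Total variation, Hellinger and reverse KL have $f(w)=O(w)$.

### 3.3 Example 3: Power Caps

A capped $f$ is a *power cap of orders $r_-,r_+<1$* if it is $C^2$ on $(w_-,w_+)$ and
$$f''(w)\asymp (w-w_-)^{r_--2}(w_+-w)^{r_+-2}.$$
It is a barrier at an endpoint exactly when the order there is at most $0$. For power caps we assume $\delta<\bar\delta$, which is automatic if either end is a barrier. An example with $r_\pm=-1/2$ is
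$$f(w)=w^{-1/2}+(w_+-w)^{-1/2}\quad\text{on }(0,w_+),\quad\text{minus its tangent at }1.\tag{2}$$

## 4 RELATED LITERATURE

**Learning CDTEs.** The pseudo-outcome we study is due to KO. Jin et al. (2022) debias the same conditional dual for sensitivity analysis, and keep $\beta$ positive by excluding a large extreme atom. Escanciano and Gazzei (2026) debias other functionals of estimated conditional distributions. These works give sufficient conditions. We identify the $f$-risks that need no regularity of the outcome law.

**Structure-agnostic lower bounds.** Our minimax framework is that of Balakrishnan et al. (2023), and Lemma 1 uses a standard random-sign mixture (Robins et al., 2009). Jin and Syrgkanis (2025) show that product and squared nuisance errors are unavoidable for a broad class of smooth functionals. Here the smoothness of the functional is itself the question. That a kink can leave little room to improve on the plug-in goes back to Lepski et al. (1999).

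**Estimating $f$-risks.** Without covariates, Duchi and Namkoong (2021) and Li (2026) show that the growth of $f$ governs the sample complexity. The behavior of $g$ near zero used in Theorem 1 underlies their lower bounds too. In their problem all capped risks are estimable at rate $n^{-1/2}$, so the distinctions in Theorems 2 and 3 do not arise. Fixing $\beta>0$ in (1) is a familiar way to smooth a risk (Nesterov, 2005; Ben-Tal and Teboulle, 2007), but it generally loses coherence. Our difficulties come from optimizing over $\beta$.

## 5 PSEUDO-OUTCOME REGRESSION AND ITS BENCHMARK

Write $R_a=R(F_{a,X})$ and $\hat R_a=R(\hat F_{a,X})$. For capped $f$, let $\theta(F)$ denote a minimizer in (1). The KO learner cross-fits the nuisances and regresses on $X$ the pseudo-outcome
$$\hat\psi=\hat R_1-\hat R_0+\frac{A-\hat e(X)}{\hat e(X)(1-\hat e(X))}\big(m_{\theta(\hat F_{A,X})}(Y)-\hat R_A\big).$$
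Define the *regret* of fitting the dual to $F$ when the truth is $G$:
$$B(G,F)=\mathbb E_G\,m_{\theta(F)}(Y)-R(G)\ge0.$$
With $e_1=e$ and $e_0=1-e$, iterated expectations give
$$\mathbb E[\hat\psi\mid X]-\mathrm{CDTE}(X)=\sum_{a=0}^1(2a-1)\Big\{\Big(1-\frac{e_a^*}{\hat e_a}\Big)(\hat R_a-R_a)+\frac{e_a^*}{\hat e_a}B(F_{a,X},\hat F_{a,X})\Big\}.\tag{3}$$
Robustness therefore comes down to bounding $B$.

**Remark 1.** KO bound the regret by the squared error in $\theta$. No bound of that form holds for all outcome laws: multiplying outcomes by $\sigma\to0$ multiplies $B$ by $\sigma$ and the squared error by $\sigma^2$. The quantity $d^2$ scales as $B$ does.

To compare with all other methods, we take the simplest target $T=\mathbb E\,\mathrm{CDTE}(X)$. This is the projection on constants, which any agnostic learner must be able to estimate.

**Definition 2 (Minimax Error).** For a pilot supported on $[0,1]$, let $\mathcal P(\hat F,\epsilon)$ contain all $P$ with $X,Y\in[0,1]$, $e^*\equiv1/2$ and $\|d_0\|,\|d_1\|\le\epsilon$. For $0<\epsilon\le1/2$, put
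$$\mathfrak M_n(\epsilon)=\sup_{\hat F}\ \inf_{\hat T}\ \sup_{P\in\mathcal P(\hat F,\epsilon)}\mathbb E_P|\hat T-T|,\qquad \mathfrak M(\epsilon)=\inf_n\mathfrak M_n(\epsilon).$$
The estimator $\hat T$ may use $\hat F$, $\epsilon$ and the $n$ observations.

## 6 LIMITS AND GUARANTEES FOR LEARNING

We begin with the risks in common use.

**Theorem 1 (Optimality of the Plug-In).** *For every $f$, the sample average of $\hat R_1-\hat R_0$ has expected error at most $n^{-1/2}+2g(\epsilon)$ on $\mathcal P(\hat F,\epsilon)$. We have $\mathfrak M_n(\epsilon)\asymp n^{-1/2}+g(\epsilon)$ in each of these cases:*

1. *$f$ has a hard cap, where $g(\epsilon)\asymp\epsilon$;*
2. *$f(w)\sim cw^k$ with $k>1$, where $g(\epsilon)\asymp\epsilon^{1-1/k}$;*
3. *$f(w)\sim w\log w$, where $g(\epsilon)\asymp1/\log(1/\epsilon)$;*
4. *$f(w)=O(w)$, where $g(\epsilon)\asymp1$.*

*For every uncapped $f$, the bound $\mathfrak M(\epsilon)=O(\epsilon^\gamma)$ is impossible if $\gamma>1$, and implies $g(\epsilon)=O(\epsilon^\gamma)$ if $0<\gamma<1$.*

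So debiasing never improves the worst-case exponent of an uncapped divergence, and truncating the weights does not restore the gain. The next definition describes the divergences for which the full gain survives.

**Definition 3 (Moderate Barrier).** We call $f$ a *moderate barrier* if $f^*$ is finite on $\mathbb R$ with a locally absolutely continuous derivative $\omega$, and $h=\omega'$ satisfies, for some $c>0$,
$$\int(1+u^2)\,h(u)^2\,du<\infty,\tag{B1}$$
$$(1+u^2)\,h(u)\ge c\,\{1+f(\omega(u))\}\quad\text{for almost every }u.\tag{B2}$$

Condition (B1) forces a cap and limits how fast $f$ blows up at the ends of its domain. Condition (B2) forces it to blow up fast enough. A power cap is a moderate barrier exactly when both orders lie in $(-1,0)$; see Appendix B. Thus (2) qualifies, while the barriers $-\log w$ and $1/w$ both fail.

**Theorem 2 (Characterization of Quadratic Robustness).** *For every $f$ and every $\delta>0$, the following are equivalent.*

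*(a) $\mathfrak M(\epsilon)=O(\epsilon^2)$.*

*(b) $f$ is capped, and $B(G,F)\le C\,d(F,G)^2$ for all laws $F,G$ on $\mathbb R$ with finite means and every choice of $\theta(F)$.*

*(c) $f$ is a moderate barrier.*

*When they hold, $\mathfrak M_n(\epsilon)\asymp n^{-1/2}+\epsilon^2$, and averaging $\hat\psi$ attains this rate. No $f$ has $\mathfrak M(\epsilon)=o(\epsilon^2)$.*

The criterion does not involve $\delta$. It also shows that if any estimator is quadratically robust on bounded outcomes, then the KO pseudo-outcome is quadratically robust on all integrable outcomes. By (3), under overlap its conditional bias is then at most a constant times
$$\sum_{a=0}^1\big(|\hat e-e^*|\,|\hat R_a-R_a|+d_a^2\big)$$
at every covariate value.

We next measure the loss when the criterion fails.

**Theorem 3 (Exact Exponent for Power Caps).** *Let $f$ be a power cap with $r_\pm\notin\{-1,0\}$. Put*
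$$\xi_\pm=\frac1{1-r_\pm},\qquad \bar\xi=\max\{1,\xi_-,\xi_+\},\qquad \underline\xi=\min\{\tfrac12,\xi_-,\xi_+\},\qquad \gamma=\frac{\bar\xi}{\bar\xi-\underline\xi}.$$
*Then $B(G,F)\lesssim d(F,G)^\gamma$ for all laws on $[0,1]$, and*
$$\mathfrak M_n(\epsilon)\asymp n^{-1/2}+\epsilon^\gamma.$$
*Averaging $\hat\psi$ attains this rate.*

Equal orders give the last three rows of the table. Unequal orders interact, because a strong barrier makes the dual sensitive to rare outcomes while a weak end makes its Hessian nearly singular. For instance, $(r_-,r_+)=(-2,1/2)$ has exponent $6/5$. Using either order at both ends gives the larger exponents $3/2$ and $4/3$.

**Remark 2.** The lower bounds of order $\epsilon$ for hard caps and of order $\epsilon^\gamma$, $\gamma<2$, for power caps hold even if the CDTE is known to be constant (Appendix A.1). They therefore also apply to correctly specified second-stage models that contain the constants.

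## 7 GUARANTEES FOR INFERENCE

Let $\phi$ be a bounded feature map with $S=\mathbb E[\phi\phi^\top]$ invertible, and let $b^*=S^{-1}\mathbb E[\phi\,\mathrm{CDTE}]$. Let $\hat b$ be the least-squares coefficient of $\hat\psi$ on $\phi(X)$, cross-fitted with a fixed number of equal folds. Write $\psi^*$ for the pseudo-outcome with the true nuisances.

**Theorem 4 (Normality Without Outcome Regularity).** *Let $f$ be a moderate barrier. Suppose that $\mathbb EY^2<\infty$, that the pilots have finite means, and that $e^*,\hat e\in[c_0,1-c_0]$ for some $c_0>0$. Suppose that in each fold and arm,*
$$\|\hat e-e^*\|+\|\hat R_a-R_a\|+\|d_a^2\|=o_p(1),\qquad \|\hat e-e^*\|\,\|\hat R_a-R_a\|+\|d_a\|^2=o_p(n^{-1/2}).$$
*Then*
$$\sqrt n(\hat b-b^*)\rightsquigarrow\mathcal N\big(0,\ S^{-1}\mathbb E[(\psi^*-\phi^\top b^*)^2\phi\phi^\top]S^{-1}\big).$$

In an experiment with outcomes and pilots on $[0,1]$, the only nuisance condition is $\|d_a\|=o_p(n^{-1/4})$. By contrast, uniform root-$n$ estimation requires $\epsilon=O(n^{-1/(2\gamma)})$ for the risks in Theorem 3 and $\epsilon=O(n^{-1/2})$ for the super-quantile. For EVaR, no polynomial rate suffices.

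## 8 CONCLUDING REMARKS

Whether quadratic robustness holds for all outcome distributions is decided by the divergence. For the usual choices, no estimator can do without assumptions on the outcome law. For moderate barriers, the existing learner needs none. Appendix B shows how closely such risks can imitate a super-quantile, and Appendix C states the limitations of our results.

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Ben-Tal, A. and Teboulle, M. (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 17.

Duchi, J. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49.

Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

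Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA*, 102.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Jin, Y., Ren, Z., and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

Kallus, N. and Oprescu, M. (2023). Robust and agnostic learning of conditional distributional treatment effects. *AISTATS*. arXiv:2205.11486.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Li, Y. (2026). Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103.

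Pic, R., Dombry, C., Naveau, P., and Taillardat, M. (2022). Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. arXiv:2205.04360.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Shapiro, A. (2017). Distributionally robust stochastic programming. *SIAM Journal on Optimization*, 27.

## A PROOFS OF MAIN THEOREMS

### A.1 Reduction to a Jensen Gap

Define
$$J(\epsilon)=\sup\Big\{\Big|R\Big(\frac{F+G}2\Big)-\frac{R(F)+R(G)}2\Big|:\ F,G\text{ on }[0,1],\ d(F,G)\le\epsilon\Big\}.$$

**Lemma 1.** *We have $\mathfrak M_n(\epsilon)\ge\max\{J(\epsilon)/2,\ cn^{-1/2}\}$. Suppose $f$ is capped, $\theta(\cdot)$ is measurable, and $B\lesssim d^\gamma$ for laws on $[0,1]$, with $0<\gamma\le2$. Then the average of $\hat\psi$ with $\hat e=1/2$ has expected error $\lesssim n^{-1/2}+\epsilon^\gamma$.*

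*Proof.* Fix $F,G$ as in the definition of $J$ and put $H=(F+G)/2$. Let $X$ be uniform and let the control outcome be $0$. Under the null, the treated law is $H$, and the pilot equals the null.

For the alternatives, cut $[0,1]$ into $k$ equal cells. Put $F$ on one half of each cell and $G$ on the other, choosing the halves by independent fair coins. Every alternative lies in the model and has $T=(R(F)+R(G))/2$, while the null has $T=R(H)$.

Given covariates in distinct cells, the data have the same law under the null and under the mixture. Their total variation distance is therefore at most $n^2/k$. Le Cam's inequality and $k\to\infty$ give the bound $J(\epsilon)/2$.

For the second bound, take $Y=A\,\mathbb 1\{X>1/2\}$ with an exact pilot. Then $T=P(X>1/2)$ is an unknown Bernoulli mean.

For the upper bound, $|m_{\theta(F)}(y)-R(F)|=|m_{\theta(F)}(y)-\mathbb E_Fm_{\theta(F)}|\le w_+$ on $[0,1]$, so $\hat\psi$ is bounded. By (3) and Jensen's inequality, its bias is $\lesssim\sum_a\mathbb E\,d_a^\gamma\le2\epsilon^\gamma$. ∎

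The function $g$ is concave. Indeed, for $0<p<1$,
$$g(p)=\sup\{q:D(p,q)\le\delta\},\qquad D(p,q)=pf\Big(\frac qp\Big)+(1-p)f\Big(\frac{1-q}{1-p}\Big),$$
and $D$ is jointly convex. Since $g(0)=0$ and $p\le g(p)\le1$, it is concave and nondecreasing on all of $[0,1]$.

*Proof of Remark 2.* Choose $p_1\in(0,1)$ at which $g$ is twice differentiable with $g'(p_1)>0$. For capped $f$ we have $|R(F)-R(G)|\le w_+\epsilon$. So for small $\epsilon$, some $t=O(\epsilon)$ solves $g(p_1+t)-g(p_1-t)=R(F)-R(G)$.

In the construction above, pair $F,G,H$ with the control laws $\mathrm{Bern}(p_1+t)$, $\mathrm{Bern}(p_1-t)$, $\mathrm{Bern}(p_1)$. The CDTE is now constant under every hypothesis. The pilot error is $O(\epsilon)$ and the separation changes by $O(\epsilon^2)$. Rescaling $\epsilon$ by a constant finishes the proof. ∎

### A.2 Proof of Theorem 1

Couple $Y\sim F$ and $Y'\sim G$ on $[0,1]$ so that $\mathbb E|Y-Y'|=W_1(F,G)$. Any feasible weight satisfies $\mathbb E[W\mathbb 1_E]\le g(P(E))$ for every event $E$. Hence
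$$|R(F)-R(G)|\le\int_0^1 g\big(P(|Y-Y'|>t)\big)\,dt\le g(W_1(F,G))\le g(d(F,G)).$$
Jensen's inequality over $X$ gives the plug-in bound. By Lemma 1, in the four cases it remains to show $J(\epsilon)\gtrsim g(\epsilon)$ for small $\epsilon$. We use $d(\mathrm{Bern}(p),\mathrm{Bern}(p'))=|p-p'|$.

*Case 1.* Here $p\le g(p)\le w_+p$, so it suffices to find a kink of $g$ in $(0,1)$. The function $D(p,w_+p)$ is convex and continuous on $[0,p_0)$ and vanishes at $0$. Let $p_*>0$ be the supremum of those $p<p_0$ where it is at most $\delta$. Then $g(p)=w_+p$ on $[0,p_*]$.

If $p_*=p_0$, the bound $g(p)\le1-w_-(1-p)$ gives a kink at $p_*$. Otherwise, convexity gives $D(p,w_+p)\ge\delta p/p_*$ for $p>p_*$. Since $D$ is Lipschitz on its domain near $(p_*,w_+p_*)$, we get $w_+p-g(p)\gtrsim p-p_*$ for $p$ just above $p_*$. This is again a kink.

*Cases 2–4.* Comparing $\mathrm{Bern}(0)$ with $\mathrm{Bern}(\epsilon)$ gives
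$$J(\epsilon)\ge g(\epsilon/2)-g(\epsilon)/2.\tag{4}$$
In cases 2 and 3, superlinearity forces $g(p)\to0$ as $p\to0$. The constraint then binds and its second term vanishes in the limit, so $pf(g(p)/p)\to\delta$. This gives $g(p)\sim(\delta/c)^{1/k}p^{1-1/k}$ and $g(p)\sim\delta/\log(1/p)$, respectively.

In case 4, $D(p,q)\le Cq+\sup_{[1-q,1]}f\le\delta$ for a small fixed $q$ and all $p\le q$. Hence $g(0+)>0$. In all three cases $g(\epsilon/2)/g(\epsilon)$ has a limit above $1/2$, so (4) suffices.

*General uncapped $f$.* Telescoping (4) gives
$$2^kg(2^{-k})\le1+\sum_{j=0}^{k-1}2^{j+1}J(2^{-j}).$$
Suppose $\mathfrak M(\epsilon)=O(\epsilon^\gamma)$, so that $J(\epsilon)=O(\epsilon^\gamma)$. If $\gamma<1$, this gives $g(\epsilon)=O(\epsilon^\gamma)$. If $\gamma>1$, it makes $g(p)/p$ bounded. But $D(p,wp)\to0$ as $p\to0$ for every fixed $w>1$, so $g(p)/p\to\infty$. ∎

### A.3 The Dual Problem

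In this subsection $f$ is capped, $\omega=(f^*)'$ is absolutely continuous, and $\delta<\bar\delta$. Put $h=\omega'$ and $L(u)=f(\omega(u))=u\omega(u)-f^*(u)$. Then
$$\omega(0)=1,\qquad \omega(\pm\infty)=w_\pm,\qquad L(u)=\int_0^u t\,h(t)\,dt,\qquad L(\pm\infty)=f(w_\pm).$$
Call a random variable $U$ *balanced* if $\mathbb E\,\omega(U)=1$ and $\mathbb E L(U)=\delta$. A balanced variable is not constant, because $\omega(u)=1$ implies $L(u)=0$.

For $\beta>0$ and $u=(y-\lambda)/\beta$,
$$\nabla_\theta m_\theta(y)=(1-\omega(u),\ \delta-L(u)).$$
So such a $\theta$ is a minimizer in (1) exactly when $(Y-\lambda)/\beta$ is balanced. For $z\in\mathbb R^2$, write $\ell_z(u)=z_1+z_2u$.

**Lemma 2.** *There are $K,c>0$ such that all balanced $U,U'$ and all $z$ satisfy*
$$P(U>K)+P(U'<-K)\le1-c,\tag{5}$$
$$\mathbb E\Big[(1+L(U))\frac{\ell_z(U)^2}{1+U^2}\Big]\ge c|z|^2.\tag{6}$$

*Proof.* The variable $V=(\omega(U)-w_-)/(w_+-w_-)$ lies in $[0,1]$ and has mean $p_0$. We claim $\mathbb E V(1-V)\ge c_1$ for some $c_1>0$. Otherwise a sequence of such variables converges in law to $\mathrm{Bern}(p_0)$, and lower semicontinuity of $f$ gives $\bar\delta\le\delta$.

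With $V'$ defined from $U'$, it follows that $\mathbb EV^2+\mathbb E(1-V')^2\le1-2c_1$. Choose $K$ so that $V^2\ge1-c_1$ on $\{U>K\}$ and $(1-V')^2\ge1-c_1$ on $\{U'<-K\}$. Markov's inequality gives (5).

Suppose the left side of (6) tends to zero along balanced $U_j$ and unit vectors $z^{(j)}\to z$. The functions $\ell_{z^{(j)}}^2/(1+u^2)$ converge uniformly, and $\mathbb E(1+L(U_j))=1+\delta$. So we may take $z^{(j)}=z$. By (5), $P(|U_j|\le K)\ge c$, which rules out $z_2=0$.

Then $\ell_z^2/(1+u^2)$ is bounded below outside each neighborhood of $u_0=-z_1/z_2$. Hence $\mathbb E[1+L(U_j);\,|U_j-u_0|>\eta]\to0$ for every $\eta>0$. This makes the constant $u_0$ balanced, which is impossible. ∎

Call $u_1$ a *partner* of $u_2$ if some balanced variable has support $\{u_1,u_2\}$.

**Lemma 3.** *Every $u_2$ with $|u_2|$ large enough has a partner. If $f(w_-)=f(w_+)=\infty$, so does every $u_2$ with $\omega(u_2)\ne1$.*

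*Proof.* By symmetry, suppose $w_2=\omega(u_2)>1$. The line through $(w_2,f(w_2))$ and $(1,\delta)$ lies above $f$ at $1$. If it lies strictly below $f$ at $w_-$, it meets the graph at some $\omega(u_1)\in(w_-,1)$, and $u_1$ is a partner.

This condition is automatic if $f(w_-)=\infty$. In general, it says that the chord of $f$ over $[w_-,w_2]$ has height above $\delta$ at $1$. That height tends to $\bar\delta$ as $u_2\to\infty$. ∎

**Lemma 4.** *Suppose also that $h>0$ almost everywhere. Then $\theta(F)$ is unique and $W_1$-continuous in $F$, and $\beta(F)>0$ if $F$ has no atoms.*

*Proof.* The feasible weights form a weak-star compact set, so an optimal $W$ exists. If $(\lambda,0)$ is a minimizer, equality of the primal and dual values forces $W\in\{w_-,w_+\}$ almost surely on $\{Y\ne\lambda\}$. This cannot hold with probability one, since $\delta<\bar\delta$. So $F$ has an atom at $\lambda$, and there is at most one minimizer with $\beta=0$.

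If there were two minimizers, convexity would give two with $\beta>0$, and $F$ would be nondegenerate. Their values of $(y-\lambda)/\beta$ agree for at most one $y$. As $f^*$ is strictly convex, their midpoint would be strictly better.

Finally, using $w=1\pm c$ in the definition of $f^*$ gives $m_\theta(y)\ge y+c|y-\lambda|+\beta\delta/2$. So minimizers stay bounded along a $W_1$-convergent sequence. Their limit points are minimizers, and uniqueness gives continuity. ∎

**Lemma 5.** *Under the assumptions of Lemma 4, let $F,G$ have densities in $C_c^\infty$. Put $F_t=(1-t)F+tG$, $\theta_t=\theta(F_t)$, $\rho(t)=R(F_t)$ and $u_t(y)=(y-\lambda_t)/\beta_t$. Define*
$$M_t=\int h(u_t)\binom1{u_t}\binom1{u_t}^{\!\top}dF_t,\qquad v_t=\int h(u_t)\binom1{u_t}(F-G)\,dy.$$
*Then*
$$\dot\theta_t=M_t^{-1}v_t,\qquad -\rho''(t)=\frac{v_t^\top M_t^{-1}v_t}{\beta_t},\qquad B(G,F)=-\int_0^1(1-t)\rho''(t)\,dt.\tag{7}$$
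*If $h$ is continuous and positive, the first two identities also hold for finitely supported $F,G$ wherever $\beta_t>0$.*

*Proof.* Let $\Phi(t,\theta)=\mathbb E_{F_t}m_\theta$. It is $C^2$ on $\beta>0$. For smooth densities, this follows by changing variables so that $\theta$ appears in the density. For finitely supported laws, it follows from the continuity of $h$.

Integration by parts gives $\nabla^2_\theta\Phi=M_t/\beta_t$ and $\partial_t\nabla_\theta\Phi=-v_t/\beta_t$ at $\theta_t$. The matrix $M_t$ is positive definite, so the implicit function theorem gives $\dot\theta_t$. Differentiating $\rho'(t)=(\mathbb E_G-\mathbb E_F)m_{\theta_t}$ gives $\rho''$. Lastly, $B(G,F)=\rho(0)+\rho'(0)-\rho(1)$. ∎

### A.4 Proof of Theorem 2

**(c) implies (b) and (a).** By Cauchy–Schwarz, (B1) makes $h$ integrable, so $f$ is capped. By (B2), $h>0$ almost everywhere and $L(\pm\infty)=\infty$, so $\bar\delta=\infty$. Section A.3 therefore applies.

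Let $F,G$ have densities in $C_c^\infty$. By (B2) and (6), $M_t\succeq cI$. By Cauchy–Schwarz,
$$|v_t|^2\le d(F,G)^2\,\beta_t\int(1+u^2)h(u)^2\,du.$$
The factor $\beta_t$ cancels in (7), and $B(G,F)\le Cd(F,G)^2$. Such laws are $W_1$-dense among laws with finite mean, so Lemma 4 gives (b). Lemma 1 then gives $\mathfrak M_n\lesssim n^{-1/2}+\epsilon^2$, and hence (a).

**(a) or (b) implies (c).** Either statement gives, for laws on $[0,1]$,
$$R\Big(\frac{F+G}2\Big)-\frac{R(F)+R(G)}2\le C\,d(F,G)^2.\tag{8}$$
Under (a), this is Lemma 1, and $f$ is capped by Theorem 1. Under (b), the left side is the average of two regrets from the midpoint. Both sides of (8) are translation invariant, scale linearly under dilation and are $W_1$-continuous. So (8) holds for all laws with finite mean.

*Step 1: a variational inequality.* This step adapts the usual co-coercivity argument for smooth convex functions. Let $F$ have a finite mean and a Gaussian mixture component of positive weight. Let $\theta$ be any minimizer for $F$, and let $\Delta\in C_c^\infty$.

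For small $t$, both $F\pm t\Delta$ are distribution functions. The regrets of $\theta$ at these two laws are nonnegative, and by (8) they sum to at most $8Ct^2\|\Delta\|^2$. For any $\theta'$ we have $R(F+t\Delta)\le\mathbb E_{F+t\Delta}m_{\theta'}$, and therefore
$$t\int(m_\theta-m_{\theta'})\,\Delta'\,dy\le\mathbb E_F(m_{\theta'}-m_\theta)+8Ct^2\|\Delta\|^2.\tag{9}$$

*Step 2: regularity of $f^*$.* Take $F$ Gaussian and $\theta'=\theta+(t,0)$, so that $m_{\theta'}(y)=t+m_\theta(y-t)$. Its Gaussian expectation is smooth in $t$ and minimal at $0$. The first term on the right of (9) is thus $O(t^2)$. Dividing by $t^2$ and letting $t\to0$ gives
$$\int m_\theta'\,\Delta'\le C_1+8C\|\Delta\|^2\qquad\text{for all }\Delta\in C_c^\infty.$$
So the distributional derivative of $m_\theta'$ lies in $L_2$. This excludes $\beta=0$, where $m_\theta'$ jumps, and shows that $\omega$ exists and is absolutely continuous.

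It also gives $\delta<\bar\delta$. Otherwise, let $\lambda$ be the $(1-p_0)$-quantile of $F$. The weight equal to $w_-$ below $\lambda$ and $w_+$ above it would be feasible, making $(\lambda,0)$ a minimizer. Lemma 3 now applies. By rescaling, we also obtain a balanced Gaussian law $\Gamma$.

*Step 3: (B1) and a Hessian bound.* Fix $z$. Let $U$ be balanced and finitely supported, and suppose that at each atom either $\omega$ is differentiable or $\ell_z$ vanishes. For $0<\eta\le1$, the law $F=(1-\eta)\mathrm{Law}(U)+\eta\Gamma$ is balanced. Apply (9) with $\theta=(0,1)$ and $\theta'=\theta+tz$.

The quotient $(m_\theta-m_{\theta'})/t$ converges locally uniformly to $z_1(\omega-1)+z_2(L-\delta)$, whose derivative is $\ell_zh$. At an atom $y$ where $\omega$ is differentiable, $t\mapsto m_{\theta+tz}(y)$ has second derivative $\ell_z(y)^2h(y)$ at $0$. At an atom with $\ell_z(y)=0$, it is affine, and we read $\ell_z^2h$ as $0$. The first-order terms cancel because $U$ is balanced, and $\mathbb E_\Gamma(m_{\theta'}-m_\theta)\le C_zt^2$. Dividing by $t^2$ and letting $t\to0$ gives
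$$-\int\ell_zh\,\Delta\le\frac{1-\eta}2\,\mathbb E[\ell_z(U)^2h(U)]+\eta C_z+8C\|\Delta\|^2.$$
The choice $\eta=1$, which needs no $U$, shows that $\ell_zh\in L_2$ for every $z$. This is (B1). Letting $\eta\to0$ and optimizing over $\Delta$ gives
$$\mathbb E[\ell_z(U)^2h(U)]\ge\frac{\|\ell_zh\|^2}{16C}\ge c_2|z|^2.\tag{10}$$
Here $c_2>0$ because $h$ is nonzero on a set of positive measure.

*Step 4: (B2).* Suppose $\omega$ is differentiable at $u_2$, which has a partner $u_1$ and carries mass $p_2$. Taking $\ell_z(u)=u-u_1$ in (10) gives
$$p_2\,h(u_2)(u_2-u_1)^2\ge c_2(1+u_1^2).$$
We have $(u_2-u_1)^2\le(1+u_1^2)(1+u_2^2)$ and $p_2(1+L(u_2))\le1+\delta$. Hence
$$(1+u_2^2)\,h(u_2)\ge\frac{c_2}{1+\delta}\,(1+L(u_2)).$$
By Lemma 3, this holds for almost every large $|u_2|$, which forces $L(\pm\infty)=\infty$. The second part of Lemma 3 then extends it to almost every $u_2$ with $\omega(u_2)\ne1$.

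It remains to show that the interval $\{\omega=1\}$ is a single point. Otherwise, pick $u_0$ in its interior, so that $h(u_0)=0$. As $h$ is integrable, there are differentiability points $u_-<0<u_+$ with $h(u_\pm)<c_2$ and $L(u_\pm)>\delta$. The law on $\{u_-,u_+\}$ with $\mathbb E\omega=1$ has $\mathbb EL>\delta$. Mixing it with an atom at $u_0$ gives a balanced $U$ with $\mathbb Eh(U)<c_2$. This contradicts (10) at $z=(1,0)$, and (c) follows.

**The lower bound $\epsilon^2$.** For any $f$, the function $g(p)-p-4k^2J(1/k)\,p(1-p)$ is discretely convex on the grid of spacing $1/(2k)$, and it vanishes at $0$ and $1$. Evaluating it at $1/2$ gives $k^2J(1/k)\ge g(1/2)-1/2>0$. So $J(\epsilon)\gtrsim\epsilon^2$, and Lemma 1 applies. ∎

### A.5 Proof of Theorem 3

For any power cap, integrating $f''$ gives $1+|f'(w)|\asymp|w-w_\pm|^{r_\pm-1}$ on the corresponding side of $1$. Thus $h=1/f''(\omega)$ is continuous and positive, and for $\pm u\ge0$,
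$$|\omega(u)-w_\pm|\asymp(1+|u|)^{-\xi_\pm},\qquad h(u)\asymp(1+|u|)^{-1-\xi_\pm}.\tag{11}$$
Put $s=\bar\xi-\underline\xi\ge1/2$.

*Step 1: bounds along a path.* Consider a path as in Lemma 5, with laws on $[0,1]$, and write $d=d(F,G)\le1$. Balance gives $\lambda_t\in[0,1]$, so $|u_t|\le1/\beta_t$ on $[0,1]$. The inequality $m_\theta(y)\ge y+\beta\delta$ gives $\beta_t\le1/\delta$. Since $\xi_\pm\ne1/2$,
$$\beta\int_0^{1/\beta}(1+u)^{-2\xi_\pm}\,du\lesssim\beta^{2\underline\xi}\qquad(0<\beta\le1/\delta).\tag{12}$$
Cauchy–Schwarz therefore gives $|v_t|\lesssim d\,\beta_t^{\underline\xi}$.

On a side with $\xi_\pm<1$, we have $1+L(u)\asymp(1+u^2)h(u)$. On a side with $\xi_\pm>1$, $L$ is bounded and $(1+u^2)h(u)\gtrsim\beta_t^{\xi_\pm-1}$ for $|u|\le1/\beta_t$. In both cases $(1+u^2)h\gtrsim\beta_t^{\bar\xi-1}(1+L)$ on this range. So (6) gives $M_t\succeq c\beta_t^{\bar\xi-1}I$, and (7) gives
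$$|\dot\theta_t|\lesssim d\,\beta_t^{1-s},\qquad -\rho''(t)\lesssim d^2\beta_t^{2\underline\xi-\bar\xi}.\tag{13}$$

*Step 2: the upper bound.* By Lemma 4, it suffices to treat smooth densities with $d>0$. Let $\beta_*=d^{1/s}$. If $\beta_t\ge\beta_*$ for all $t$, then (7), (13) and $2\underline\xi\le\bar\xi$ give $B\lesssim\beta_*^{\bar\xi}=d^\gamma$.

Otherwise $\beta_t\lesssim\beta_*$ for all $t$, because (13) bounds the derivative of $\beta_t^s$ by $Cd$. If $y$ lies between $\lambda_0$ and $\lambda_1$ and is farther than $K\beta_i$ from each $\lambda_i$, then (5) gives $|F(y)-G(y)|\ge c$. Since $s\ge1/2$, it follows that
$$|\lambda_0-\lambda_1|\lesssim\beta_*+d^2\lesssim\beta_*.$$
By (11) and (12), $m_{\theta_i}'=\omega(u_i)$ is within $C\beta_*^{\underline\xi}$ in $L_2[0,1]$ of the step from $w_-$ to $w_+$ at $\lambda_i$. The two steps are within $C\beta_*^{1/2}\le C\beta_*^{\underline\xi}$ of each other. As $\theta_0$ is optimal for $F$,
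$$B(G,F)\le(\mathbb E_G-\mathbb E_F)(m_{\theta_0}-m_{\theta_1})\le d\,\|m_{\theta_0}'-m_{\theta_1}'\|_{L_2[0,1]}\lesssim d\,\beta_*^{\underline\xi}=d^\gamma.$$
Lemma 1 gives the minimax upper bound.

*Step 3: a three-point construction.* Let $N$ be a large real number and $\beta_0=1/(2N)$. Choose three points as follows.

- If $\bar\xi=1$, let $x_2>K$ be a fixed point that has a partner. Otherwise, let $x_2=\pm N$ on the side with index $\bar\xi$.
- Let $x_1$ be a partner of $x_2$. By (5), $|x_1|\le K$ and its mass is at least $c$.
- If $\underline\xi=1/2$, let $x_3=K+1$ (the *near* case). Otherwise, let $x_3=\pm N$ on the side with index $\underline\xi$ (the *far* case).

Put $y_j=1/2+\beta_0x_j\in[0,1]$. Let $F$ put the balanced masses on $y_1,y_2$, so that $\theta(F)=(1/2,\beta_0)$. Obtain $G$ by moving mass $\eta$ from $y_1$ to $y_3$. Choose $\eta$ so that $d=\eta|y_3-y_1|^{1/2}$ equals $\kappa\beta_0^s$, for a small constant $\kappa$. Then
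$$\eta\asymp\kappa\beta_0^{\bar\xi-1}\ \text{(near)},\qquad \eta\asymp\kappa\beta_0^{s}\ \text{(far)},$$
so the move is possible.

While $|\theta_t-\theta_0|\le\beta_0/2$, (13) gives $|\dot\theta_t|\le C\kappa\beta_0$. For small $\kappa$, continuity therefore keeps $|\theta_t-\theta_0|\le\beta_0/2$ on all of $[0,1]$. Consequently the points $x_{j,t}=u_t(y_j)$ satisfy $|x_{1,t}|\lesssim1$, and the ratios $(x_{j,t}-x_{1,t})/(x_j-x_1)$ lie in $[2/3,2]$.

*Step 4: the lower bound.* At time $t$, take $\ell_z(u)=u-x_{1,t}$. By (11), the integral of $\ell_zh$ from $x_{1,t}$ to $x_{3,t}$ has order $1$ in the near case and $N^{1-\underline\xi}$ in the far case. In both cases,
$$|z^\top v_t|=\eta\beta_t\Big|\int_{x_{1,t}}^{x_{3,t}}\ell_zh\,du\Big|\asymp\kappa\beta_0^{\bar\xi}.$$
Also by (11),
$$z^\top M_tz\le(\ell_z^2h)(x_{2,t})+\eta\,(\ell_z^2h)(x_{3,t})\lesssim\beta_0^{\bar\xi-1}.$$
By (7) and Cauchy–Schwarz,
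$$-\rho''(t)\ge\frac{(z^\top v_t)^2}{\beta_t\,z^\top M_tz}\gtrsim\kappa^2\beta_0^{\bar\xi}\qquad(0\le t\le1).$$
Hence $\rho(1/2)-\{\rho(0)+\rho(1)\}/2\gtrsim\kappa^2\beta_0^{\bar\xi}$. For small $\epsilon$, choose $N$ so that $\kappa\beta_0^s=\epsilon$. Then $J(\epsilon)\gtrsim\epsilon^{\bar\xi/s}=\epsilon^\gamma$, and Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 4

We follow the cross-fitting argument of KO, with Theorem 2 in place of their Assumption 1. Fix a fold and condition on its training data. Constants here may depend on $c_0$ and $\phi$.

Since $|R(F)|\le w_+\mathbb E_F|Y|$ and $m_\theta$ is Lipschitz, $\psi^*$ is square integrable. By (3) and Theorem 2(b),
$$\big|\mathbb E[\phi(X)(\hat\psi-\psi^*)]\big|\lesssim\sum_a\big(\|\hat e-e^*\|\,\|\hat R_a-R_a\|+\|d_a\|^2\big)=o_p(n^{-1/2}).$$

We next show that $\|\hat\psi-\psi^*\|=o_p(1)$. Fix $F,\hat F$ at distance $d$, and put $\Lambda=m_{\theta(\hat F)}-m_{\theta(F)}$. For every $G$ with finite mean, Theorem 2(b) gives
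$$-C\,d(G,F)^2\le\mathbb E_G\Lambda\le C\,d(G,\hat F)^2.$$
Let $G$ mix $F$ with an atom of weight $t\in(0,1]$ at $y$. Then $\mathbb E_G\Lambda=(1-t)B(F,\hat F)+t\Lambda(y)$ and $d(G,F)^2\le t^2\,\mathbb E_F|Y-y|$. Since $0\le B(F,\hat F)\le Cd^2$,
$$|\Lambda(y)|\le2C\big(d^2/t+t\,\mathbb E_F|Y-y|\big).$$
Apply this to $F_{A,X}$ and $\hat F_{A,X}$ and take $L_2$ norms. Letting $n\to\infty$ and then $t\to0$ gives $\|\Lambda(Y)\|=o_p(1)$.

The treated-arm part of $\hat\psi-\psi^*$ is
$$\Big(1-\frac A{\hat e}\Big)(\hat R_1-R_1)+\frac A{\hat e}\,\Lambda(Y)+A\Big(\frac1{\hat e}-\frac1{e^*}\Big)\big(m_{\theta(F_{1,X})}(Y)-R_1\big).$$
The first two terms are $o_p(1)$ in $L_2$. So is the third, being a fixed square-integrable variable times a bounded factor that tends to zero in probability. The control arm is handled in the same way.

Chebyshev's inequality in each fold now gives $n^{-1}\sum_i\phi(X_i)(\hat\psi_i-\psi_i^*)=o_p(n^{-1/2})$. So $\hat b$ is within $o_p(n^{-1/2})$ of the least-squares coefficient of $\psi^*$. The central limit theorem and Slutsky's lemma finish the proof. ∎

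## B APPLICATIONS OF THEOREMS 2 AND 3

**Corollary 5 (Which Power Caps Qualify).** *A power cap has $\mathfrak M(\epsilon)=O(\epsilon^2)$ if and only if $r_-,r_+\in(-1,0)$.*

*Proof.* By (11), (B1) holds exactly when both $\xi_\pm>1/2$. On a side with index $\xi$, we have $(1+u^2)h(u)\asymp(1+|u|)^{1-\xi}$. For large $|u|$, the order of $1+L(u)$ is $|u|^{1-\xi}$, $\log|u|$ or $1$, according as $\xi<1$, $\xi=1$ or $\xi>1$. So (B2) holds exactly when both $\xi_\pm<1$. Apply Theorem 2. ∎

One reason to use EVaR is that it dominates a super-quantile. Among $f$-risks, this property excludes the error $\epsilon^2$ but permits every smaller exponent.

**Corollary 6 (Imitating a Super-Quantile).** *Fix $0<\tau<\tau'<1$.*

1. *No $f$-risk with $R\ge\mu_\tau$ has $\mathfrak M(\epsilon)=O(\epsilon^2)$.*
2. *For each $\gamma\in(1,2)$, some $f$-risk has $\mu_\tau\le R\le\mu_{\tau'}$ and $\mathfrak M(\epsilon)\asymp\epsilon^\gamma$.*
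3. *For each $\eta\in(0,1)$, some $f$-risk has $(1-\eta)\mu_\tau+\eta\,\mathbb EY\le R\le\mu_\tau$ and $\mathfrak M(\epsilon)\asymp\epsilon^2$.*

*Proof.* A moderate barrier has $f(0)=\infty$. By lower semicontinuity, $g(1-\tau)<1=\mu_\tau(\mathrm{Bern}(1-\tau))$. With Theorem 2, this proves the first claim.

The super-quantile $\mu_\tau$ is attained by a possibly randomized weight $W_\tau\in\{0,1/(1-\tau)\}$. For the second claim, take a power cap on $[0,1/(1-\tau')]$ with $r_-=2/\gamma-1$ and $r_+=-1/2$. Set $\delta=\mathbb Ef(W_\tau)$, which is finite and positive, and apply Theorem 3. For the third, take (2) with $w_+=1/(1-\tau)$ and $\delta=\mathbb Ef((1-\eta)W_\tau+\eta)$, and apply Theorem 2. In both cases the cap gives the upper bound on $R$, and the stated weight gives the lower bound. ∎

## C LIMITATIONS

Our lower bounds are worst-case statements and do not contradict KO, since their Assumption 1 does not hold uniformly over the laws we allow. The standard risks can still benefit from debiasing when the outcome law is regular.

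We treat the pilot as a black box and measure its error in Cramér distance. Other metrics, or known smoothness in the covariates, may give other exponents.

Theorem 2 covers every $f$, but the exact rates in Theorems 1 and 3 cover only the stated families. At the boundary orders $-1$ and $0$, we prove only that $\epsilon^2$ is unattainable. Our constants depend on $f$ and $\delta$, and we have not studied finite-sample performance empirically.
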